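# Explicit Capacity-Achieving Codes for Deterministic K-Identification over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic K-identification (DKI), the receiver decides whether the transmitted message lies in a set of at most $K$ targets that the sender does not know. We construct explicit codes that achieve the DKI capacity of every discrete memoryless channel with an input cost constraint, for $K=\lfloor 2^{\kappa n}\rfloor$ and every fixed $\kappa>0$. As in Ahlswede's definition, the decision rule may depend on the target set as a whole. For each fixed rate below capacity and all large $n$, the code is built deterministically in polynomial time and encoded in quasi-linear time. Both maximal error probabilities are exponentially small. Given the target codewords, the decoder makes one pass over the channel output and uses $O(nK)$ arithmetic operations. We also characterize which evenly composed codebooks of linear distance are good DKI codes for all channels at once.

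**Keywords:** Deterministic K-identification, explicit codes, binary symmetric channel, calibrated forecasts

## 1 Introduction

A receiver that watches for an alarm needs to know only whether the message belongs to a certain set. Identification theory [3, 4] treats the case where this set is a single message. Deterministic encoding then allows rates above Shannon capacity: over a binary symmetric channel (BSC) with crossover probability below $1/2$, every rate below one is achievable [4, 5, 6].

Ahlswede [7] generalized the question to a set of $K$ targets. When $K$ is exponential in the codeword length $n$, one codebook has to serve doubly exponentially many target sets, including those chosen with full knowledge of the code. Dabbabi, Salariseddigh, Deppe and Boche [1] began the study of this regime for deterministic encoding over the BSC. The first open direction they list is the explicit construction of DKI codes with low-complexity encoders and decoders. They also remark that their decoder, a union of Hamming balls, may have to be replaced by one that treats the targets jointly.

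This paper gives such codes and such a decoder, at the optimal rate, for every discrete memoryless channel (DMC).

### 1.1 Previous Results

For $K=1$, the deterministic identification capacity of a DMC is known with and without a cost constraint [5, 6]. Vorobyev, Deppe, Torres-Figueroa and Boche [9] gave a constructive proof of this capacity. For randomized encoding, bounds on K-identification appear in [7] and, for other growth rates of $K$, in [8].

For the BSC with Hamming weight constraint $A\le 1/2$, the codes of [1] are greedy Gilbert codes of relative distance $\beta$. Their guaranteed rate tends to $h(A)$ as $\beta\to0$, but the permitted range of $\kappa$ shrinks to zero in the same limit. The journal version [2] gives inner and outer bounds on the achievable pairs $(R,\kappa)$. Binary codes of Gilbert–Varshamov size can now be constructed in subexponential time [10]. We know of no earlier polynomial-time construction that attains the DKI capacity of a BSC for a fixed $\kappa$ strictly between zero and the Shannon capacity.

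### 1.2 Contributions

◇ **Explicit Codes.** A Reed–Solomon code over a prime field, concatenated with a short constant-composition code, achieves the DKI capacity of every DMC for every fixed $\kappa>0$ (Theorem 1). We include the matching strong converse to certify optimality.

◇ **A One-Pass Decoder.** The decoder forecasts each output symbol from the earlier outputs and the target set. It accepts a target if the noise that this target implies is typical within every class of positions sharing a forecast. It has the same order of complexity as the decoder of [1], and it never consults a codeword outside the target set.

◇ **A Characterization of Universal Codebooks.** For evenly composed codebooks of linear distance, being a good DKI code for all channels is equivalent to a soft list-decoding property with subexponential lists (Theorem 2).

Several tools come from elsewhere. Concatenation is due to Forney [11]. Testing frequencies within forecast classes is the idea of calibration [12]. The function in the capacity formula is a form of the conditional entropy bound of Witsenhausen and Wyner [13].

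The algebraic tool, Lemma 2, is proved in Appendix A, and we claim no credit for its method. It uses interpolation with multiplicities [14], chosen from soft information as in [15]. The elimination of a polynomial through its unknown derivatives, with a weight restriction on the monomials, is the hidden-derivative method of Brakensiek, Chen, Putterman, Zhang and Zheng [16]. Solutions are counted as in Kopparty [17].

### 1.3 Organization

Section 2 sets up the model. Section 3 states the results and gives the achievability and converse proofs. Section 4 lists open questions. The appendices prove the algebraic lemma and evaluate the capacity of the BSC.

### 1.4 Notations

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. The binary entropy function is $h$, and $a*b=a(1-b)+b(1-a)$. Bold letters are sequences of length $n$, and $[M]=\{1,\dots,M\}$. Standard facts about types are taken from [18].

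We also need to round distributions. Given $\tau>0$ and a finite alphabet $\mathcal A$, fix an integer $D$ with $1+|\mathcal A|/D\le2^\tau$. For a distribution $q$ on $\mathcal A$, let $[q]_\tau$ be the distribution proportional to $\lfloor Dq(\cdot)\rfloor+1$. This map has finitely many values, all of full support, and

$$[q]_\tau\ge 2^{-\tau}q\quad\text{entrywise}.\tag{1}$$

## 2 System Model and Preliminaries

### 2.1 System Model

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$ and rows $W_a=W(\cdot|a)$. Each letter has a cost $\gamma(a)\ge0$, and codewords must satisfy $\sum_t\gamma(x_t)\le nA$, where $A\ge\min_a\gamma(a)$. Let $\mathcal P_A$ be the set of input distributions of mean cost at most $A$.

If two letters have the same row, a cheaper one of them can replace the other in any code. We therefore assume throughout that **the rows of $W$ are distinct**.

### 2.2 DKI Coding for the DMC

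**Definition 1 (DKI Code).** An $(n,M,K,e_1,e_2)$-DKI code consists of codewords $\mathbf c_1,\dots,\mathbf c_M\in\mathcal X^n$ that satisfy the cost constraint, and a decoding set $\mathbb T_{\mathbb K}\subseteq\mathcal Y^n$ for every $\mathbb K\subseteq[M]$ with $|\mathbb K|\le K$, such that

$$W^n(\mathbb T_{\mathbb K}|\mathbf c_i)\ge1-e_1\quad(i\in\mathbb K),\qquad W^n(\mathbb T_{\mathbb K}|\mathbf c_i)\le e_2\quad(i\notin\mathbb K).$$

We always take $K=\lfloor2^{\kappa n}\rfloor$. A rate $R$ is achievable if, for all $e_1,e_2>0$ and all large $n$, there is such a code with $M\ge2^{Rn}$. The supremum of the achievable rates is $\mathbb C_{\rm DKI}(W,\kappa)$.

The decoding sets are unrestricted, as in [7]. The definition in [1] takes $\mathbb T_{\mathbb K}=\bigcup_{j\in\mathbb K}\mathbb T_j$ with fixed sets $\mathbb T_j$. We call this a *union decoder*. Our converse covers union decoders, but our decoder is not one; see Remark 1.

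### 2.3 The Rate Function

For an input distribution $P$, put

$$G_P(\kappa)=\sup\{H(X|U,Y):\ I(X;Y|U)\le\kappa\}.$$

Here $X\sim P$, the variable $Y$ is the output of $W$ on input $X$, and $U$ is finite-valued with $U-X-Y$ a Markov chain. Define

$$F(\kappa)=\sup_{P\in\mathcal P_A}\,[H(P)-G_P(\kappa)].$$

**Lemma 1.** If $0<\kappa\le\kappa'$, $0\le\theta<1$ and $P\ge(1-\theta)P'$ entrywise, then

$$G_{P'}(\kappa')\le\frac{\kappa'}{(1-\theta)\kappa}\,G_P(\kappa).$$

*Proof.* Put $\lambda=(1-\theta)\kappa/\kappa'$ and write $P=\lambda P'+(1-\lambda)P''$ with $P''$ a distribution. Let $(U',X')$ be admissible for $G_{P'}(\kappa')$. With probability $\lambda$, set $(U,X)=(U',X')$. Otherwise draw $X\sim P''$ and let $U$ be a copy of $X$ in a separate alphabet. Then $X\sim P$, $I(X;Y|U)\le\lambda\kappa'\le\kappa$, and $H(X|U,Y)=\lambda H(X'|U',Y')$. ∎

### 2.4 Two Properties of Codebooks

**Definition 2.** A sequence of codebooks $\mathcal C_n\subseteq\mathcal X^n$ is *$P$-regular* if the following hold.

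1. Codewords use only letters in the support of $P$. Each prefix of length $t$ contains each letter $a$ exactly $tP(a)+o(n)$ times, uniformly over codewords and $t$.
2. For some $\delta>0$ and all large $n$, the minimum Hamming distance is at least $\delta n$.

The sequence is *$\Gamma$-sparse* if

$$\max_\phi\,\bigl|\{\mathbf x\in\mathcal C_n:\ \phi(\mathbf x)\ge2^{-\Gamma n}\}\bigr|\le2^{o(n)},$$

where $\phi(\mathbf x)=\prod_t\phi_t(x_t)$ ranges over all product distributions on $\mathcal X^n$.

## 3 Explicit Codes at the DKI Capacity

### 3.1 Main Results

**Theorem 1.** Let $W$ be a DMC with distinct rows and a cost constraint as above, and fix $\kappa>0$.

**(i)** For every $0<R<F(\kappa)$ there is $E>0$ such that, for all large $n$, there is an $(n,M,K,2^{-En},2^{-En})$-DKI code with $M\ge2^{Rn}$ and the following properties.

- A deterministic algorithm constructs the encoder in time $n^{O(1)}$.
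- Encoding takes time $n(\log n)^{O(1)}$.
- Given the target codewords, the decoder reads the output once and uses $O(nK)$ arithmetic operations and comparisons.
- If a target was sent, the decoder also names it, except with probability at most $2^{-En}$.

The implied constants depend only on $W,\gamma,A,\kappa,R$.

**(ii)** If $R>F(\kappa)$, every sequence of DKI codes with $M\ge2^{Rn}$ has $\liminf(e_1+e_2)\ge1$.

Thus the explicit codes achieve $\mathbb C_{\rm DKI}(W,\kappa)=F(\kappa)$.

**Corollary 1.** Consider the BSC with crossover probability $0<\varepsilon<1/2$ and Hamming weight constraint $A>0$. Put $\bar A=\min\{A,1/2\}$ and $C_A=h(\bar A*\varepsilon)-h(\varepsilon)$. For $0<\kappa\le C_A$, the explicit codes achieve

$$\mathbb C_{\rm DKI}=h(\bar A)-h(\alpha)+\kappa,\qquad\text{where }\alpha\in(0,\bar A]\text{ solves }h(\alpha*\varepsilon)-h(\varepsilon)=\kappa .$$

For $\kappa\ge C_A$ they achieve $\mathbb C_{\rm DKI}=C_A$.

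The proof is in Appendix B. The capacity is strictly below $h(\bar A)$ for each fixed $\kappa>0$, so the value stated in [1] should be read as the limit $\kappa\to0$.

**Theorem 2.** Let $(\mathcal C_n)$ be $P$-regular and let $\Gamma>0$. Call $(W,\kappa)$ *admissible* if $W$ is a DMC with input alphabet $\mathcal X$ and distinct rows, $\kappa>0$, and $G_P(\kappa)<\Gamma$. With no cost constraint imposed, the following are equivalent.

**(a)** $(\mathcal C_n)$ is $\Gamma'$-sparse for every $\Gamma'<\Gamma$.

**(b)** For every admissible pair, the decoder of Section 3.2, with suitable constants, makes $(\mathcal C_n)$ a sequence of DKI codes with exponentially small errors.

**(c)** For every admissible pair, some decoding sets make $(\mathcal C_n)$ a sequence of DKI codes with vanishing errors.

The implication (b)⇒(c) is immediate. Section 3.2 proves (a)⇒(b) and Theorem 1(i). Section 3.3 proves Theorem 1(ii) and (c)⇒(a).

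**Remark 1.** Union decoders cannot give Theorem 1 in general. Take a BSC with $\varepsilon<1/4$ and $\kappa>h(2\varepsilon)$, and a union decoder with vanishing errors. Intersect each $\mathbb T_j$ with the ball of radius $\varepsilon n+n^{2/3}$ around $\mathbf c_j$. The codewords are distinct, so for large $n$ each resulting set meets at most $K$ others. Deleting all overlaps therefore leaves a transmission code with error at most $e_1+e_2+o(1)$. Hence the rate is at most the Shannon capacity. For $\varepsilon=0.01$, $\kappa=0.158$ and $A\ge1/2$, that limit is about $0.919$, while Corollary 1 gives about $0.964$.

### 3.2 Lower Bound (Achievability Proof)

The proof has two steps.

- **Step 1.** We construct explicit codebooks that are regular and sparse.
- **Step 2.** We define the decoder and show that it works for every regular, sparse sequence of codebooks.

#### Codebook Construction

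**Lemma 2.** Fix $0<\eta<1/3$. For a prime $p$, put $\sigma=\lceil p^{1-\eta}\rceil$ and $d=\lceil\sigma\ln p\rceil$. If $p$ is large enough in terms of $\eta$, the following holds for all $1\le k\le N\le p$. Let $\pi_1,\dots,\pi_N:\mathbb F_p\to[0,1]$ each have sum at most 1. Then at most $p^{2d+5}$ polynomials $f\in\mathbb F_p[T]$ of degree less than $k$ satisfy

$$\prod_{i=1}^N\pi_i(f(i))\ge p^{-((1-3\eta)N-k)}.\tag{2}$$

The proof is in Appendix A.

**Lemma 3.** Let $P\in\mathcal P_A$ have rational entries, and let $R,\Gamma>0$ satisfy $R+\Gamma<H(P)$. There is a $P$-regular, $\Gamma$-sparse sequence of codebooks of size at least $2^{Rn}$ that satisfies the cost constraint. Its construction and encoding times are as in Theorem 1.

*Proof.* Choose rational $H_0<H(P)$ and $\eta>0$ with $R+\Gamma<(1-3\eta)H_0$. Choose a rational $\delta_0\in(0,1/2)$ with

$$h(\delta_0)+\delta_0\log|\mathcal X|<H(P)-H_0 .$$

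Let $p$ be the least prime with $p\ge n$, so that $p\le2n$. Let $\ell$ be the least integer with $\ell\ge(\log p)/H_0$ for which $\ell P$ is integral. Put

$$N=\lfloor n/\ell\rfloor,\qquad k=\lceil Rn/\log p\rceil .$$

Then $N\log p=(H_0-o(1))n$ and $k/N\to R/H_0<1$.

There are $2^{\ell H(P)-o(\ell)}$ words of length $\ell$ and type $P$. A Hamming ball of radius $\delta_0\ell$ has at most $2^{\ell(h(\delta_0)+\delta_0\log|\mathcal X|)}$ elements. Since $p\le2^{\ell H_0}$, for large $n$ a greedy search finds $p$ words $\psi(v)$, $v\in\mathbb F_p$, of type $P$ and pairwise distance at least $\delta_0\ell$. The search takes polynomial time because $\ell=O(\log n)$.

The messages are the $p^k\ge2^{Rn}$ polynomials $f\in\mathbb F_p[T]$ of degree less than $k$. The codeword of $f$ is

$$\psi(f(1))\,\psi(f(2))\cdots\psi(f(N)),\tag{3}$$

padded to length $n$ with a cheapest letter in the support of $P$. The cost constraint holds, and prefix counts differ from $tP(a)$ by $O(\ell)$. The minimum distance is at least

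$$(N-k+1)\delta_0\ell=(1-R/H_0-o(1))\delta_0n .$$

So the sequence is $P$-regular.

Given a product distribution $\phi$, let $\pi_i(v)$ be the $\phi$-probability that the $i$-th block equals $\psi(v)$. Since $\psi$ is injective, $\sum_v\pi_i(v)\le1$. If the codeword of $f$ has probability at least $2^{-\Gamma n}$, then $\prod_i\pi_i(f(i))\ge2^{-\Gamma n}$. For large $n$ this implies (2), because

$$((1-3\eta)N-k)\log p=((1-3\eta)H_0-R-o(1))n\ge\Gamma n .$$

By Lemma 2 there are at most $p^{2d+5}=2^{O(n^{1-\eta}\log^2n)}$ such codewords. So the sequence is $\Gamma$-sparse. The encoding time is verified next. ∎

#### Encoding

The encoder computes $f(1),\dots,f(N)$ and looks up the blocks in (3). Multipoint evaluation takes $N(\log N)^{O(1)}$ field operations [19, Ch. 10], so the total time is $n(\log n)^{O(1)}$.

#### Decoding

The decoder has two constants $\tau,\beta>0$, fixed below. Let $\mathcal U$ be the finite range of $q\mapsto[q]_\tau$ on distributions over $\mathcal Y$. If $\mathbb K$ is empty, the answer is No. Otherwise the decoder computes, for $t=1,\dots,n$,

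$$w_j(t)=\prod_{s<t}W(y_s|c_{j,s}),\qquad q_t=\frac{\sum_{j\in\mathbb K}w_j(t)\,W_{c_{j,t}}}{\sum_{j\in\mathbb K}w_j(t)},\qquad u_t=[q_t]_\tau .$$

If the denominator vanishes, $q_t$ is taken to be uniform. The *forecast* $u_t\in\mathcal U$ depends only on $\mathbb K$ and $y_1,\dots,y_{t-1}$.

For a word $\mathbf x$ and $(u,a,b)\in\mathcal U\times\mathcal X\times\mathcal Y$, put

$$\Delta_t^{\mathbf x}(u,a,b)=\sum_{s\le t}\mathbf 1\{u_s=u,\ x_s=a\}\bigl(\mathbf 1\{y_s=b\}-W(b|a)\bigr).$$

Say that $\mathbf x$ *passes* if

$$W^n(\mathbf y|\mathbf x)>0\quad\text{and}\quad|\Delta_t^{\mathbf x}(u,a,b)|\le\beta n\ \text{ for all }t,u,a,b.\tag{4}$$

The decoder answers Yes if $\mathbf c_j$ passes for some $j\in\mathbb K$, and then names such a $j$. At each time it updates one weight and $|\mathcal Y|$ counters per target, so it uses $O(nK)$ operations in all.

#### Error Analysis

Let $(\mathcal C_n)$ be any $P$-regular, $\Gamma_2$-sparse sequence with $G_P(\kappa)<\Gamma_2$. We fix the constants in the following order.

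First choose $\Gamma_1$ strictly between $G_P(\kappa)$ and $\Gamma_2$, and $\tau\in(0,1)$ such that

$$\frac{\kappa+2\tau}{(1-\tau)\kappa}\,G_P(\kappa)+\tau\le\Gamma_1.\tag{5}$$

This fixes $\mathcal U$. Next choose an integer $J$, and decrease the distance constant $\delta$ of Definition 2, so that

$$\Gamma_1+\frac2J\log|\mathcal X|+\delta\log\frac{|\mathcal X|}{\delta}+\log\frac1{1-\delta}\le\Gamma_2.\tag{6}$$

With $\|\cdot\|$ the Euclidean norm, put

$$\omega=\min_{a\ne a'}\|W_a-W_{a'}\|^2>0,\qquad\mu=\frac{\omega\delta}{8J}.$$

Finally, take $\beta>0$ small enough for Lemma 4 below, and such that $2\beta|\mathcal U||\mathcal X|\le\mu$. None of these constants depends on $n$ or $\mathbb K$.

**Type I error.** Suppose that $\mathbf c$ is sent. Its likelihood is positive almost surely. Each forecast is determined by earlier outputs, so $t\mapsto\Delta_t^{\mathbf c}(u,a,b)$ is a martingale with increments bounded by 1. Azuma's inequality gives

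$$\Pr(\mathbf c\text{ does not pass})\le2n|\mathcal U||\mathcal X||\mathcal Y|\,e^{-\beta^2n/2}.\tag{7}$$

**Type II error.** A union bound over all $K$ targets would be too weak. We show that a passing target has a short description in terms of the forecasts and outputs. Sparsity then leaves only $2^{o(n)}$ candidates.

Write $\hat H(\mathbf x|\mathbf u,\mathbf y)$ for the conditional entropy computed from the joint type of $(\mathbf u,\mathbf x,\mathbf y)$.

**Lemma 4.** If $\beta$ is small enough and $n$ is large enough, then for every $\mathbb K$ with $|\mathbb K|\le K$ and every $\mathbf y$, each passing target codeword $\mathbf x$ satisfies $\hat H(\mathbf x|\mathbf u,\mathbf y)\le\Gamma_1$.

*Proof.* Since $\mathbf x$ is a target with positive likelihood, no denominator in the definition of $q_t$ vanishes. The product of the unrounded forecasts telescopes:

$$\prod_{t=1}^nq_t(y_t)=\frac1{|\mathbb K|}\sum_{j\in\mathbb K}W^n(\mathbf y|\mathbf c_j)\ge2^{-\kappa n}W^n(\mathbf y|\mathbf x).$$

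By (1),

$$\frac1n\sum_{t=1}^n\log\frac{W(y_t|x_t)}{u_t(y_t)}\le\kappa+\tau.\tag{8}$$

Let $\hat P$ be the joint type of $(\mathbf u,\mathbf x,\mathbf y)$, and let $(U,X,Y)$ have the law $\hat P(u,a)W(b|a)$. By (4) at $t=n$, these two laws differ by at most $\beta$ in each entry. Both are supported on triples with $W(b|a)>0$. On such triples, $|\log(W(b|a)/u(b))|$ is bounded in terms of $W$ and $\mathcal U$ alone. For small $\beta$, (8) therefore gives

$$I(X;Y|U)\le\sum_{u,a}\hat P(u,a)\,D(W_a\|u)\le\kappa+2\tau .$$

The first inequality holds because the difference of its two sides is $\sum_u\hat P(u)D(P_{Y|U=u}\|u)$.

By regularity, the type $P'$ of $\mathbf x$ satisfies $P\ge(1-\tau)P'$ for large $n$. Lemma 1 and (5) give

$$H(X|U,Y)\le G_{P'}(\kappa+2\tau)\le\Gamma_1-\tau .$$

Conditional entropy is uniformly continuous on a fixed finite alphabet. So $\hat H(\mathbf x|\mathbf u,\mathbf y)\le H(X|U,Y)+\tau$ for small $\beta$. ∎

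**Lemma 5.** Let any codeword $\mathbf c$ be sent. Uniformly in $\mathbf c$ and $\mathbb K$, the probability that some target codeword $\mathbf x\ne\mathbf c$ passes is at most $2^{o(n)}e^{-8\mu^2n}$.

*Proof.* Split $[n]$ into consecutive intervals $I_1,\dots,I_J$ of length at most $2n/J$. Each codeword $\mathbf x\neq\mathbf c$ differs from $\mathbf c$ in at least $\delta n/J$ positions of some interval. Let $r(\mathbf x)$ be the index of the *last* such interval.

*The candidate lists.* Let $\mathcal V$ be the set of conditional distributions $V(a|u,b)$ arising from joint types of length $n$, taken uniform where the condition has frequency zero. This set has polynomial size. For $r\in[J]$ and $V\in\mathcal V$, define a product distribution by

$$\phi^{r,V}_t(a)=\begin{cases}V(a|u_t,y_t)&\text{if $t$ precedes }I_r,\\ 1/|\mathcal X|&\text{if }t\in I_r,\\ (1-\delta)\mathbf 1\{a=c_t\}+\delta/|\mathcal X|&\text{if $t$ follows }I_r.\end{cases}$$

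Let $\mathcal L_r$ be the set of codewords $\mathbf x$ with $\phi^{r,V}(\mathbf x)\ge2^{-\Gamma_2n}$ for some $V\in\mathcal V$. By sparsity, $|\mathcal L_r|\le2^{o(n)}$. For fixed $\mathbf c$ and $\mathbb K$, the list $\mathcal L_r$ is determined by the outputs *before* $I_r$.

Suppose that a target $\mathbf x\ne\mathbf c$ passes. Take $r=r(\mathbf x)$, and let $V$ be the conditional type of $\mathbf x$ given $(\mathbf u,\mathbf y)$. We bound the three parts of $\phi^{r,V}(\mathbf x)$.

- The factors before $I_r$ have product at least $\prod_{t=1}^nV(x_t|u_t,y_t)=2^{-n\hat H(\mathbf x|\mathbf u,\mathbf y)}$. By Lemma 4 this is at least $2^{-\Gamma_1n}$.
- The factors in $I_r$ have product at least $|\mathcal X|^{-2n/J}$.
- After $I_r$, the words $\mathbf x$ and $\mathbf c$ differ in fewer than $\delta n$ positions. These factors have product at least $(1-\delta)^n(\delta/|\mathcal X|)^{\delta n}$.

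By (6), $\mathbf x\in\mathcal L_{r(\mathbf x)}$.

*Testing one candidate.* Fix $r$, condition on the outputs before $I_r$, and fix $\mathbf x\in\mathcal L_r\setminus\{\mathbf c\}$ with $r(\mathbf x)=r$. Consider

$$B=\sum_{t\in I_r}\bigl(W(Y_t|x_t)-\|W_{x_t}\|^2\bigr).$$

If $I_r=\{t_0+1,\dots,t_1\}$, then

$$B=\sum_{u,a,b}W(b|a)\bigl(\Delta^{\mathbf x}_{t_1}(u,a,b)-\Delta^{\mathbf x}_{t_0}(u,a,b)\bigr).$$

So if $\mathbf x$ passes, then $|B|\le2\beta|\mathcal U||\mathcal X|n\le\mu n$.

Under the conditioning, the outputs $Y_t\sim W_{c_t}$ for $t\in I_r$ are still independent. Hence

$$\mathbb EB=-\frac12\sum_{t\in I_r}\|W_{x_t}-W_{c_t}\|^2+\frac12\sum_{t\in I_r}\bigl(\|W_{c_t}\|^2-\|W_{x_t}\|^2\bigr).$$

The first term is at most $-\omega\delta n/(2J)=-4\mu n$. The second is $o(n)$, because regularity gives $\mathbf x$ and $\mathbf c$ the same letter counts on $I_r$ up to $o(n)$. Thus $\mathbb EB\le-3\mu n$ for large $n$.

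Each summand of $B$ lies in an interval of length 1. By Hoeffding's inequality, $\mathbf x$ passes with conditional probability at most

$$\Pr(B-\mathbb EB\ge2\mu n)\le e^{-8\mu^2n}.$$

Sum over the candidates in $\mathcal L_r$, average over the earlier outputs, and sum over $r$. ∎

Inequality (7) and Lemma 5 show that both errors are exponentially small. They also show that a transmitted target is the only passing target, except with exponentially small probability. Taking $\Gamma_2$ strictly between $G_P(\kappa)$ and $\Gamma$ proves (a)⇒(b) in Theorem 2.

*Proof of Theorem 1(i).* Choose $P\in\mathcal P_A$ with $R+G_P(\kappa)<H(P)$. We may take $P$ rational. Indeed, round its entries down to a fine rational grid, and give the remaining mass to a cheapest letter in its support. This does not increase the cost. By Lemma 1 and the continuity of $H$, the strict inequality survives.

Now choose $\Gamma_2$ with $G_P(\kappa)<\Gamma_2<H(P)-R$. Lemma 3 supplies explicit $P$-regular, $\Gamma_2$-sparse codebooks, and the analysis above applies to them. ∎

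### 3.3 Upper Bound (Converse Proof)

Both remaining statements follow from one obstruction: a DKI code cannot have too many codewords clustered around a common sequence.

**Lemma 6.** Let $U-X-Y$ be a finite-valued Markov chain with channel $W$ from $X$ to $Y$, and let $I(X;Y|U)<\rho\le\kappa$. Consider DKI codes along a sequence of lengths $n\to\infty$. Suppose that each has $L=\lfloor2^{\rho n}\rfloor$ messages whose codewords have a common joint type with some sequence $\mathbf u$, and that these joint types tend to $P_{UX}$. Then $\liminf(e_1+e_2)\ge1$.

*Proof.* Choose $\rho'<\rho$ and full-support distributions $Q_u$ on $\mathcal Y$ with

$$\sum_{u,a}P_{UX}(u,a)D(W_a\|Q_u)<\rho'.$$

A small perturbation of $P_{Y|U}$ will do. Put $Q(\mathbf y)=\prod_tQ_{u_t}(y_t)$. For each of the $L$ messages $j$, define

$$v_j(\mathbf y)=W^n(\mathbf y|\mathbf c_j)\,\mathbf 1\{W^n(\mathbf y|\mathbf c_j)\le2^{\rho'n}Q(\mathbf y)\}.$$

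When $\mathbf c_j$ is sent, $\log(W^n(\mathbf Y|\mathbf c_j)/Q(\mathbf Y))$ is a sum of bounded independent terms. Its mean, divided by $n$, converges to a number below $\rho'$. Chebyshev's inequality gives $\sum_{\mathbf y}v_j(\mathbf y)=1-o(1)$, uniformly in $j$.

Draw independent uniform signs $s_j$ for these messages, and let $\mathbb K=\{j:s_j=1\}$. Then $|\mathbb K|\le K$. Let $\chi$ equal $1$ on $\mathbb T_{\mathbb K}$ and $-1$ elsewhere. Averaging the error requirements over the signs gives

$$\begin{aligned}1-e_1-e_2&\le\frac1L\,\mathbb E\sum_{\mathbf y}\chi(\mathbf y)\sum_js_jW^n(\mathbf y|\mathbf c_j)\\&\le o(1)+\frac1L\sum_{\mathbf y}\Bigl(\sum_jv_j(\mathbf y)^2\Bigr)^{1/2}\\&\le o(1)+\frac1L\sum_{\mathbf y}\Bigl(2^{\rho'n}Q(\mathbf y)\sum_jW^n(\mathbf y|\mathbf c_j)\Bigr)^{1/2}\\&\le o(1)+\bigl(2^{\rho'n}/L\bigr)^{1/2}.\end{aligned}$$

The second line uses $\mathbb E|\sum_js_jv_j|\le(\sum_jv_j^2)^{1/2}$, and the last uses the Cauchy–Schwarz inequality. The right side tends to zero. ∎

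If $M\ge2K$, the set $\mathbb K$ can be padded with messages outside the cluster. The lemma then also holds when only target sets of size exactly $K$ are tested, as in [1].

*Proof of Theorem 1(ii).* Suppose that $e_1+e_2$ stays bounded away from 1 from below along a subsequence. In each code, let $P_n$ be the most frequent codeword type. It is shared by at least $2^{Rn-o(n)}$ messages. Pass to a further subsequence on which $P_n\to P\in\mathcal P_A$.

We have $H(P)-G_P(\kappa)<R$. By Lemma 1, this remains true with some $\kappa'<\kappa$ in place of $\kappa$. So there is $U$ with

$$I(X;Y|U)<\kappa,\qquad I(X;U)+I(X;Y|U)=H(X)-H(X|U,Y)<R .$$

Choose $\rho$ with $I(X;Y|U)<\rho<\min\{\kappa,\,R-I(X;U)\}$.

Take joint types that have $X$-marginal $P_n$ and tend to $P_{UX}$. Draw $\mathbf u$ uniformly from the type class of the $U$-marginal. A fixed word of type $P_n$ has the chosen joint type with $\mathbf u$ with probability $2^{-nI(X;U)+o(n)}$. Hence some $\mathbf u$ has this joint type with the codewords of at least $2^{n(R-I(X;U))-o(n)}\ge2^{\rho n}$ messages. This contradicts Lemma 6. ∎

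*Proof of (c)⇒(a) in Theorem 2.* Suppose that (a) fails for some $\Gamma'<\Gamma$. Then there is $\nu>0$ such that, for infinitely many $n$, some product distribution $\phi$ gives probability at least $2^{-\Gamma'n}$ to at least $2^{\nu n}$ codewords.

Fix $0<\tau<\Gamma-\Gamma'$ and put $u_t=[\phi_t]_\tau$, rounding now on $\mathcal X$. At least $2^{\nu n-o(n)}$ of these codewords have the same joint type with $\mathbf u$. Along a subsequence, these types converge to some $P_{UX}$. By (1),

$$H(X|U)\le-\sum_{u,a}P_{UX}(u,a)\log u(a)\le\Gamma'+\tau<\Gamma .$$

Let $W$ be the erasure channel that delivers its input with probability $\lambda\in(0,1)$, where $\lambda$ is so small that $\kappa:=\lambda\Gamma<\nu$. Every auxiliary variable $U'$ satisfies

$$I(X;Y|U')=\lambda H(X|U'),\qquad H(X|U',Y)=(1-\lambda)H(X|U').$$

Therefore $G_P(\kappa)\le(1-\lambda)\Gamma<\Gamma$, and $(W,\kappa)$ is admissible. But $I(X;Y|U)<\kappa$, so Lemma 6 applies with $\rho=\kappa$. This contradicts (c). ∎

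**Remark 2.** The codebook of Lemma 3 involves the channel only through the choice of $P$, $R$ and $\Gamma$. Suppose that finitely many receivers observe the same codeword, and that receiver $m$ has a channel $W_m$ with distinct rows and a target rate $\kappa_m>0$. The two proofs then show that the supremum of common rates is

$$\sup_{P\in\mathcal P_A}\min_m\,[H(P)-G_P^{W_m}(\kappa_m)],$$

and that the same explicit codes achieve it.

## 4 Summary and Future Directions

For every DMC with a cost constraint and every fixed $\kappa>0$, concatenated Reed–Solomon codes achieve the DKI capacity with unrestricted decoding sets. The decoder is a typicality test carried out separately within each forecast class, and its cost is linear in the length of the list of target codewords. Among regular codebooks, sparsity is exactly what is needed to serve all admissible channels and target rates.

Three questions are not settled here.

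- **Block Length.** Our estimates need $n$ at least exponential in the reciprocal of the gap to capacity. Can explicit codes achieve a polynomial dependence?
- **Succinct Target Sets.** A cost of $O(nK)$ is still exponential in $n$. For which concisely described target sets can the capacity be reached with polynomial-time decoding?
- **Reliability.** The exponents obtained above are positive at every rate below capacity, but we do not claim that they are optimal.

## Appendix A: Bound on the Number of Likely Reed–Solomon Codewords

We prove Lemma 2. Take $p$ so large that

$$d+2\sigma<p,\qquad1+\ln d\le(1-\eta/2)\ln p,\qquad d\,p^{1-2\eta}<\eta\sigma^2/2,\qquad\eta\ln p>4.\tag{9}$$

The Hasse derivatives $f^{[j]}$ are defined by $f(T+S)=\sum_jf^{[j]}(T)S^j$. For $Q\in\mathbb F_p[T,Z_0,\dots,Z_d]$, write

$$Q[f]=Q(T,f,f^{[1]},\dots,f^{[d]})\in\mathbb F_p[T].$$

We construct a nonzero $Q$ such that $Q[f]=0$ whenever (2) holds, and then count the solutions.

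**Step 1: Multiplicities.** For $i\in[N]$ and $v\in\mathbb F_p$, put

$$m_{i,v}=\max\bigl\{0,\ \lfloor\sigma\ln(p^{1-2\eta}\pi_i(v))\rfloor\bigr\},$$

with $m_{i,v}=0$ if $\pi_i(v)=0$. Then $m_{i,v}\le d$. If $m_{i,v}>0$, then $e^{m_{i,v}/\sigma}\le p^{1-2\eta}\pi_i(v)$. Hence

$$\sum_{i,v}m_{i,v}\,e^{m_{i,v}/\sigma}\le Nd\,p^{1-2\eta}.\tag{10}$$

**Step 2: Interpolation.** For an exponent vector $g=(g_1,\dots,g_d)$ of nonnegative integers, put $|g|=\sum_jg_j$ and $\operatorname{wt}(g)=\sum_jjg_j$. Let $\Lambda(w)$ be the number of vectors of weight at most $w$. Let $\Lambda_0(w)$ be the number of those that also have $|g|\le d$.

For an integer $w\ge0$, we seek $Q$ in the span of the $N\sigma^2\Lambda_0(w)$ monomials

$$T^rZ_0^{g_0}Z_1^{g_1}\cdots Z_d^{g_d},\qquad 0\le r<N\sigma,\quad 0\le g_0<\sigma,\quad|g|\le d,\quad\operatorname{wt}(g)\le w.\tag{11}$$

For every $i$ and $v$ we require, in $\mathbb F_p[S,Z_1,\dots,Z_d]$,

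$$Q\Bigl(i+S,\ v-\sum_{j=1}^d(-S)^jZ_j,\ Z_1,\dots,Z_d\Bigr)\equiv0\pmod{S^{m_{i,v}}}.\tag{12}$$

In this substitution, each new factor $Z_j$ comes with a factor $S^j$. So the coefficient of $S^t$ contains only monomials of weight at most $w+t$. The requirements (12) are therefore at most $\sum_{i,v}m_{i,v}\Lambda(w+m_{i,v})$ homogeneous linear conditions on the coefficients of $Q$.

To compare unknowns with conditions, we average over $w$. Put $z=e^{-1/\sigma}$ and

$$\Phi=\sum_{w\ge0}z^w\Lambda(w)=\frac1{1-z}\sum_gz^{\operatorname{wt}(g)}<\infty .$$

For each $m\ge0$ we have $\sum_wz^w\Lambda(w+m)\le e^{m/\sigma}\Phi$. By (10),

$$\sum_{w\ge0}z^w\sum_{i,v}m_{i,v}\Lambda(w+m_{i,v})\le Nd\,p^{1-2\eta}\,\Phi.\tag{13}$$

Now draw $g$ with probability proportional to $z^{\operatorname{wt}(g)}$. Its coordinates are geometric, with $\mathbb Eg_j=1/(e^{j/\sigma}-1)\le\sigma/j$. By (9),

$$\mathbb E|g|\le\sigma(1+\ln d)\le(1-\eta/2)d .$$

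Markov's inequality gives $\Pr(|g|\le d)\ge\eta/2$. Hence

$$\sum_{w\ge0}z^wN\sigma^2\Lambda_0(w)=N\sigma^2\Pr(|g|\le d)\,\Phi\ge\tfrac12\eta N\sigma^2\,\Phi.\tag{14}$$

By (9), the right side of (14) exceeds that of (13). So for some $w$ there are more unknowns than conditions, and a nonzero $Q$ satisfying (12) exists.

**Step 3: Likely polynomials are solutions.** Taylor expansion at $i+S$ gives

$$f(i)=\sum_{j\ge0}(-S)^jf^{[j]}(i+S).$$

Thus, if $f(i)=v$,

$$f(i+S)\equiv v-\sum_{j=1}^d(-S)^jf^{[j]}(i+S)\pmod{S^{d+1}}.$$

Substitute $Z_j=f^{[j]}(i+S)$ in (12). Since $m_{i,v}\le d$, the polynomial $Q[f]$ vanishes at $i$ to order at least $m_{i,f(i)}$. If $f$ satisfies (2), these orders sum to at least

$$\sigma\sum_{i=1}^N\ln\bigl(p^{1-2\eta}\pi_i(f(i))\bigr)-N\ \ge\ \sigma(k+\eta N)\ln p-N\ >\ k\sigma\ln p+3N\sigma,$$

where the last step uses $\eta\ln p>4$. On the other hand, (11) gives

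$$\deg Q[f]<N\sigma+k(\sigma+d)\le k\sigma\ln p+3N\sigma .$$

The points $1,\dots,N$ are distinct in $\mathbb F_p$, so $Q[f]=0$.

**Step 4: Counting solutions.** Put $Q_0=Q$. As long as $Q_r$ involves some variable $Z_j$, let $j_r$ be the largest such index, and put $Q_{r+1}=\partial Q_r/\partial Z_{j_r}$. The total degree of $Q$ in $Z_0,\dots,Z_d$ is less than $\sigma+d<p$. So every $Q_r$ is nonzero, and after fewer than $p$ steps the chain ends in a nonzero polynomial in $T$ alone.

For each solution $f$ of degree less than $k$, there is therefore an $r$ with

$$Q_r[f]=0,\qquad Q_{r+1}[f]\ne0 .$$

By (9) and (11), $\deg Q_{r+1}[f]<p(d+2\sigma)<p^2$. So there is $\xi\in\mathbb F_{p^2}$ with $Q_{r+1}[f](\xi)\neq0$.

Write $j=j_r$ and $f(\xi+S)=\sum_tf_tS^t$. Then $f^{[i]}(\xi+S)=\sum_t\binom{i+t}{i}f_{i+t}S^t$. For $t\ge1$, the coefficient of $S^t$ in $Q_r[f](\xi+S)$ equals

$$\binom{j+t}{j}\,Q_{r+1}[f](\xi)\,f_{j+t}+\bigl(\text{a function of }r,t,\xi,f_0,\dots,f_{j+t-1}\bigr).$$

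This coefficient is zero. The factor $Q_{r+1}[f](\xi)$ is nonzero and depends only on $r,\xi,f_0,\dots,f_j$. The binomial coefficient is nonzero in $\mathbb F_p$ when $j+t<k\le p$, and $f_{j+t}=0$ when $j+t\ge k$. By induction on $t$, the data $(r,\xi,f_0,\dots,f_j)$ determine $f$.

There are at most $p\cdot p^2\cdot p^{2(d+1)}=p^{2d+5}$ choices for these data. ∎

## Appendix B: Evaluation of the Capacity for the BSC

We prove Corollary 1. Mrs. Gerber's lemma [20] states that, for a Markov chain $U-X-Y$ in which $Y$ is the output of the BSC on input $X$,

$$H(Y|U)\ge h\bigl(h^{-1}(H(X|U))*\varepsilon\bigr),$$

where $h^{-1}$ takes values in $[0,1/2]$.

By symmetry it suffices to consider $P=\mathrm{Bern}(a)$ with $a\le\bar A$. If $I(X;Y)\le\kappa$, a constant $U$ is admissible and optimal, so $H(P)-G_P(\kappa)=I(X;Y)$. This settles the case $\kappa\ge C_A$. For $\kappa\le C_A$, it shows that each $a<\alpha$ gives a value below $\kappa$.

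Now let $a\ge\alpha$ and let $U$ be admissible. Write $H(Y|U)=h(\alpha'*\varepsilon)$ with $\alpha'\in[0,1/2]$. The constraint $I(X;Y|U)\le\kappa$ means $\alpha'\le\alpha$, and Mrs. Gerber's lemma gives $H(X|U)\le h(\alpha')$. Hence

$$H(X|U,Y)=H(X|U)-I(X;Y|U)\le h(\alpha')+h(\varepsilon)-h(\alpha'*\varepsilon).$$

The right side is $H(X|Y)$ for a $\mathrm{Bern}(\alpha')$ input. It is concave in $\alpha'$ and symmetric about $1/2$, so it is nondecreasing on $[0,1/2]$. Therefore $G_P(\kappa)\le h(\alpha)-\kappa$.

Equality holds when $X$ is the modulo-two sum of a suitable binary $U$ and an independent $\mathrm{Bern}(\alpha)$ variable. This is possible because $\alpha\le a\le1/2$. Thus

$$H(P)-G_P(\kappa)=h(a)-h(\alpha)+\kappa\ge\kappa,$$

and the maximum is attained at $a=\bar A$. ∎
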